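# On Lipschitz Pointwise Control of Continuum Swarms: Uniform Exponential Stability Is Possible in $L^2$ but Not in $W_2$

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider a swarm density on a smooth compact convex domain, steered by a memoryless feedback that reads only the position and the values of the density and the target there. Linearization suggests that such pointwise controllers can stabilize only in the weak, Wasserstein sense. We show that for uniform exponential stability of entropy solutions the reverse is true. In every dimension, one explicit Lipschitz controller stabilizes every smooth positive target uniformly and globally in $L^2$, at an exponential rate and with finite control effort. It can be tuned to do the same in $L^p$ for $1<p\le P$, for any prescribed finite $P$. In contrast, no pointwise controller is uniformly exponentially stable in the Wasserstein distance, even locally, if its flux is tangent to the boundary and is Lipschitz in the relative density together with its spatial derivative. The obstruction is a cascade in which many small-scale errors add up to one large-scale displacement.

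**Index Terms—** Conservation laws, decentralized control, distributed-parameter systems, multi-agent systems, optimal transport.

## I. Introduction

A very large swarm can be described by its density. A distributed controller is then a rule that computes a velocity from local information about that density. Emerick, Chhatoi and Bamieh [1] model such rules as spatial differential operators, whose order measures how much each agent must learn from its neighbors. They ask for the least order at which a given behavior can be achieved.

Their main test case is uniform exponential stabilization of an arbitrary target. The order-one controller of [2] achieves it, under a positivity condition, both in $L^2$ and in the Wasserstein distance $W_2$. For order-zero, or *pointwise*, controllers, it is shown in [1] that uniform exponential stability is impossible in $L^p$ and requires a mixing flow in $W_2$. This suggests that full decentralization is compatible only with weak stability.

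Those limitations assume that the closed loop is governed by its linearization. However, a pointwise closed loop is a scalar conservation law, and its shocks dissipate error in a way that no linearization records. The least order was therefore left undetermined in both metrics.

The closest earlier work concerns the decay of entropy solutions [3]. Periodic solutions with a smooth, uniformly convex flux decay like $1/t$ [4]. Convergence to the mean, without a rate, holds under much weaker nonlinearity conditions [5]–[7], and for nondegenerate divergence-free fluxes on closed manifolds [8]. Stability in weak metrics is known for special data, such as one-sided Lipschitz data with a convex flux [9]. The Wasserstein contraction in [10] concerns derivatives of monotone solutions. At order one, [11] characterizes the nonlinear diffusions that contract $W_2$.

This paper determines the least order in both metrics, for smooth positive targets and for pointwise controllers that are regular in the Lipschitz sense of Definition 1. The main contributions are:

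1. a pointwise controller which is uniformly globally exponentially stable in $L^p$, for $1<p\le P$ with $P<\infty$ prescribed, in every dimension including one;
2. a proof that no regular pointwise controller is uniformly locally exponentially stable in $W_2$, whether it relies on mixing, on shocks, or on both.

Section II describes the model. Section III presents the controller, Section IV the impossibility theorem, and Section V some remaining questions. Complete proofs are in the Appendix.

## II. Problem Formulation and Description of Model

### A. Problem Formulation

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be compact and convex, with nonempty interior and smooth boundary. A *density* is a bounded probability density on $\Omega$. A *target* $\mu$ is a smooth density with minimum $\underline\mu>0$ and maximum $\overline\mu$. Under a pointwise controller $k$, the swarm obeys

$$\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0,\qquad v_t(x)=k(x,\rho_t(x),\mu(x)),\tag{1}$$

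with no flux through $\partial\Omega$. The function $k$ may depend on $\Omega$, but the same function should serve all targets.

### B. Pointwise Controllers as Conservation Laws

Suppose that $\mu$ is a fixed point of (1). The relative error $w=\rho/\mu-1$ then satisfies

$$\mu\,\partial_tw+\nabla\cdot G(x,w)=0,\tag{2}$$

where $G(x,w)=\mu(1+w)\,k(x,\mu(1+w),\mu)-\mu\,k(x,\mu,\mu)$. In particular, $G(x,0)=0$.

**Definition 1 (Regular Controller).** A controller is *regular at $\mu$* if $\mu$ is a fixed point, every field $G(\cdot,w)$ is tangent to $\partial\Omega$, and both $G$ and $\nabla_xG$ are continuous and locally Lipschitz in $w$, uniformly in $x$.

Solutions of (2) may become discontinuous. We use the standard solution concept, which is the one selected by vanishing diffusion [3].

**Definition 2 (Entropy Solution).** An *entropy solution* is a weak solution $w\in C([0,\infty);L^1(\Omega))$ of (2), bounded on bounded time intervals, such that for every constant $c$ the distribution

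$$m_c:=-\mu\,\partial_t(w-c)_+-\nabla\cdot\big[\mathbf 1_{w>c}\,(G(x,w)-G(x,c))\big]-\mathbf 1_{w>c}\,(\nabla_x\cdot G)(x,c)\tag{3}$$

is a nonnegative measure. Test functions need not vanish on $\partial\Omega$.

### C. Metrics and Stability

**Definition 3 (Stability and Overshoot).** A target is *uniformly globally exponentially stable (UGES)* in a metric $d$ if there are $C,\lambda>0$ such that all entropy solutions starting from densities satisfy

$$d(\rho_t,\mu)\le Ce^{-\lambda t}\,d(\rho_0,\mu).\tag{4}$$

It is *uniformly locally exponentially stable (ULES)* if there are $a,C,\lambda>0$ such that every smooth density with $\|w_0\|_\infty\le a$ admits an entropy solution satisfying (4).

It has *bounded overshoot* if there are $a,C,t_0>0$ such that every such density admits an entropy solution with $W_2(\rho_t,\mu)\le C\,W_2(\rho_0,\mu)$ for $t\le t_0$.

This version of ULES tests fewer initial conditions than the one in [1], which makes the impossibility results stronger.

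## III. Example: Sawtooth Controller

Fix a smooth function $\omega$ which is positive inside $\Omega$ and vanishes on $\partial\Omega$ with nonzero gradient. Define

$$B=(\omega+|\nabla\omega|^2)I-\nabla\omega\,\nabla\omega^{T}.$$

Then $B\succeq\omega I$. Since $B\nabla\omega=\omega\nabla\omega$, the columns $b_1,\dots,b_n$ of $B$ are tangent to $\partial\Omega$. Set $b_0=0$, $b_{n+i}=-b_i$ and $N=2n+1$.

For $\gamma>1$, introduce the levels $c_j=\gamma^j$, $j\in\mathbb Z$. Let

$$G(x,w)=\min(w-c_j,\;c_{j+1}-w)\;b_{j\bmod N}(x)\qquad\text{for }c_j\le w\le c_{j+1},\tag{5}$$

and extend $G$ to an odd function of $w$. The *sawtooth controller* is

$$k(x,\rho,\mu)=\frac1\rho\,G\Big(x,\frac\rho\mu-1\Big).\tag{6}$$

Since $G$ is affine in $w$ just above $-1$ and vanishes there, $k$ extends continuously to $\rho=0$.

**Theorem 4.** *Let $2\le P<\infty$, and let $\gamma>1$ be sufficiently close to $1$, depending only on $\Omega$, $\omega$ and $P$. For every target $\mu$, the controller (6) is regular and has bounded speed. Every initial density has a unique entropy solution, which remains a density. Moreover:*

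*(a) For $1<p\le P$, the target is UGES in $L^p$. The constants depend on $\mu$ only through $\underline\mu$ and $\overline\mu$.*

*(b) The control effort is finite: $\int_0^\infty\|v_t\|_2\,dt\le C\|\rho_0-\mu\|_2$.*

*(c) For each $M$, there are $C,\lambda,\theta>0$ such that, whenever $\rho_0\le M$,*

$$W_2(\rho_t,\mu)\le Ce^{-\lambda t}\,W_2(\rho_0,\mu)^\theta.$$

*Sketch of Proof.* On the rising half of each tooth, the corresponding layer of $w$ is transported along one of the fields $b_i$. Neighboring layers move in different directions, but they must remain nested. Hence either shocks dissipate a fixed fraction of the error, or $w$ is nearly invariant under all these flows. A Poincaré inequality excludes the second possibility, because $\int\mu w=0$. Since $G(x,\gamma^Nw)=\gamma^NG(x,w)$, the dissipated fraction does not shrink with the error. Appendix B gives the proof. $\square$

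The mechanism can be seen at a single jump in $w$. The entropy condition selects the intermediate state that sends the most mass from the high side to the low side. If the jump spans enough teeth, some tooth points that way. The closed loop therefore moves mass down a gradient which the controller never measures.

By (c), the controller also solves the regulation problem of [1], namely global asymptotic stability in $W_2$, for initial densities below any fixed bound. It escapes the $L^p$ obstruction in [1] because it is not differentiable at $\rho=\mu$.

## IV. Fundamental Limitations of Pointwise Controllers

Part (c) has the exponent $\theta$ where (4) has the exponent $1$. We now show that no regular design can remove this loss.

### A. Overshoot and Nonlinearity

**Theorem 5.** *Suppose that a controller is regular at $\mu$ and has bounded overshoot. Then there is a vector field $b$ such that, for every interior point $x$ and every integer $m$,*

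$$G(x,w)=b(x)\,w+O(|w|^m)\qquad\text{as }w\to0.$$

*Sketch of Proof.* Near a point, the primitive of a planar error solves a Hamilton–Jacobi equation. Its $L^2$ norm controls the Wasserstein error. If the flux is not linear to infinite order, there are periodic patterns of arbitrarily small slope whose decay displaces mass by a fixed fraction of their own size. Superpose $m$ such patterns at widely separated wavelengths. They are almost orthogonal, so the initial error is of order $\sqrt m$. Their displacements add, so a later error is of order $m$. Appendix C gives the proof. $\square$

### B. Linearized Dynamics

Bounded overshoot thus forces the closed loop to have a linearization. No such linearization is exponentially stable, even if it is mixing.

**Proposition 6.** *Suppose that a controller is regular at $\mu$ and that $G(x,\cdot)$ is differentiable at $0$ for every interior $x$. Then $\mu$ is not ULES in $W_2$, nor in $L^p$ for any $1\le p\le\infty$.*

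*Sketch of Proof.* To first order, small errors are transported by a flow of homeomorphisms of $\Omega$. As observed in [1], this conserves their $L^1$ norm. Uniform contraction in $W_2$ would give a pointwise inequality for the Jacobian of the flow which no bi-Lipschitz homeomorphism of $\Omega$ satisfies. Appendix D gives the proof. $\square$

### C. The Least Order

**Theorem 7.** *In any dimension and for any target $\mu$, no pointwise controller that is regular at $\mu$ renders it ULES in $W_2$. If such a controller renders $\mu$ ULES in some $L^p$, then its overshoot is unbounded.*

*Proof.* By Theorem 5 and Proposition 6, bounded overshoot excludes ULES in both metrics. Finally, ULES in $W_2$ implies bounded overshoot. $\square$

The error-gradient controller is ULES in $W_2$ [1]. Thus, for memoryless feedback with order-zero laws required to be regular, the least order for ULES is zero in $L^p$, $1<p<\infty$, and one in $W_2$.

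## V. Conclusion

A Lipschitz pointwise controller can dissipate error at a uniform exponential rate in strong norms, for every smooth positive target. Within the regular class, the nonlinearity that this requires always produces unbounded transient amplification of Wasserstein errors. One spatial derivative removes that amplification.

We have not determined the best exponent $\theta$, the endpoint cases $p=1$ and $p=\infty$ of Theorem 4, or whether Theorem 7 persists for non-Lipschitz or dynamic pointwise controllers.

## Appendix

Results from the main text are identified by their numbers in parentheses. Auxiliary results carry the letter of their subsection.

### A. Modes of Convergence and Other Preliminaries

For $e$ with zero integral, let $\|e\|_{-1}=\sup\{\int fe:\|\nabla f\|_2\le1\}$. We use the following published facts.

**(F1)** [12], [13]. Every density satisfies $W_2(\rho,\mu)\le2\underline\mu^{-1/2}\|\rho-\mu\|_{-1}\le C\|\rho-\mu\|_2$. If $\rho,\mu\le M$, then $\|\rho-\mu\|_{-1}\le M^{1/2}W_2(\rho,\mu)$.

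**(F2)** [14]. If $\bar f$ is the average of $f$ on $\Omega$, then $\|f-\bar f\|_1\le C\|\operatorname{dist}(\cdot,\partial\Omega)\nabla f\|_1$.

**(F3)** [3], [15]. For Lipschitz $F$, bounded entropy solutions of $\partial_tz+\nabla\cdot F(z)=0$ on $\mathbb R^n$ exist, are unique, contract $L^1$ distances, and have finite propagation speed.

They are also stable under perturbation. Suppose that uniformly bounded $z^\varepsilon\in C_tL^1_{\rm loc}$ satisfy the entropy inequalities up to errors $\partial_tr_0+\nabla\cdot r_1+r_2$, where $r_i\to0$ locally uniformly and uniformly in the level $c$. If their initial data converge in $L^1_{\rm loc}$, then $z^\varepsilon_t$ converges in $L^1_{\rm loc}$ to the entropy solution, for each $t$.

**(F4)** [16], [17]. For Lipschitz $H$ with $H(0)=0$ and Lipschitz $U$, let $S_tU$ be the viscosity solution of $\partial_tu+H(\partial_xu)=0$ on $\mathbb R$ with initial value $U$. The comparison principle holds on $\mathbb R$ and on intervals. The map $S_t$ commutes with adding constants and does not increase uniform distances or Lipschitz constants. The derivative $\partial_xS_tU$ is the entropy solution with flux $H$ and initial value $U'$.

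**(F5)** [7]. If $H$ is not affine on any neighborhood of $0$, then periodic entropy solutions of zero mean tend to zero in $L^1$ over a period. By (F4), for periodic $U$ the function $S_tU$ then converges uniformly to a constant, denoted $U^\infty$.

**Lemma A1.** *For a regular controller there is $C$ such that entropy solutions satisfy $\|w_t\|_\infty\le e^{Ct}\|w_0\|_\infty$, as long as the right side is below $1/2$.*

*Proof.* Let $Q(t,c)=\int\mu(w_t-c)_+$. For $0<c<1/2$, regularity gives $|\nabla_x\cdot G(x,c)|\le Cc\mu$. Integrating (3) over $\Omega$ yields $\partial_tQ+Cc\,\partial_cQ\le0$. Hence the continuous function $Q$ is nonincreasing along $c=c_0e^{Ct}$, which proves the upper bound. For the lower bound, use (2) to rewrite (3) in terms of $(c-w)_+$, and argue in the same way with $c<0$. $\square$

### B. Analysis of the Sawtooth Controller

Here $C_0$ denotes constants depending only on $\Omega$ and $\omega$. Constants $C$ may also depend on $\gamma,p,\underline\mu,\overline\mu$. Put $\beta=\gamma^{NP}-1$ and assume $\beta\le1$. All smallness conditions on $\beta$ will involve only $C_0$, so one controller serves all targets.

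**Lemma B1.** *The closed loop has a unique entropy solution from every density. The bounds $-1\le w\le c_j$ are preserved, and $|v|\le C\min(1,|w|)$.*

*Proof.* Write $G=\sum_{i=1}^ng_i(w)b_i(x)$, where the $g_i$ are $1$-Lipschitz. This shows that the controller is regular. Extend the $b_i$ to smooth compactly supported fields on $\mathbb R^n$, extend $\mu$ smoothly and positively, and extend $w_0$ by zero.

After division by $\mu$, equation (2) is a balance law whose flux and source are smooth in $x$ and Lipschitz in $w$. For smooth $g_i$, existence and uniqueness are Kružkov's theorem [3]. The $L^\infty$, $BV$ and $L^1$ estimates and the uniqueness proof use only the Lipschitz constants of the $g_i$ (see also [18]), so the theorem extends by mollification.

Near $\partial\Omega$, the normal component of every entropy flux is $O(\omega)$. Thus the solution restricts to an entropy solution on $\Omega$. Conversely, an entropy solution on $\Omega$, extended by zero, is one on $\mathbb R^n$.

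At $c=\pm c_j$ we have $G(\cdot,c)=0$. By (3) and conservation of mass, both $\int\mu(w-c)_+$ and $\int\mu(c-w)_+$ are then nonincreasing. Since $-1=-c_0$, the bounds are preserved. Finally, $|G|\le C_0\min(|w|,1+w)$ for $w\ge-1$, which bounds $v$. $\square$

Let $\phi^i_r$ be the flow of $b_i$. It preserves $\Omega$ and $\partial\Omega$, and for $|r|\le1$ its Jacobian lies between $C_0^{-1}$ and $C_0$. For $0<s\le1$, define

$$D^q_s(f)=\max_{1\le i\le n}\ \sup_{0\le r\le s}\|f\circ\phi^i_r-f\|_q .$$

Note that $D_s^q(f)\le C_0\|f\|_q$. The next lemma smooths by averaging along flows, a device used by Hörmander [19].

**Lemma B2.** *There are $s_0\in(0,1]$, depending only on $\Omega$ and $\omega$, and operators $A_s$, $0<s\le s_0$, such that for bounded $f$ and $1\le q\le\infty$,*

$$\|f-A_sf\|_q+s\,\|B\nabla A_sf\|_q\le C_0D_s^q(f).$$

*Proof.* For $r\in\mathbb R^n$, let $\Phi_r=\phi^1_{r_1}\circ\dots\circ\phi^n_{r_n}$ and $Y=(D_x\Phi_r)^{-1}D_r\Phi_r$. The columns of $Y$ are tangent to $\partial\Omega$, so $\nabla\omega^TY/\omega$ is smooth on $\Omega$. Hence $Y=BQ$, where

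$$Q=\frac{Y+\nabla\omega\,(\nabla\omega^TY/\omega)}{\omega+|\nabla\omega|^2}$$

is smooth. At $r=0$ we have $Y=B$ and $Q=I$. Choose $s_0$ so that $Q$ is invertible on $\Omega\times[0,s_0]^n$.

Fix a smooth probability density $\eta$ supported in $(0,1)^n$, and set $A_sf=\int f\circ\Phi_r\;s^{-n}\eta(r/s)\,dr$. The triangle inequality gives $\|f\circ\Phi_r-f\|_q\le C_0D_s^q(f)$, which bounds the first term. For smooth $f$, the chain rule gives

$$B\nabla_x(f\circ\Phi_r)=Q^{-T}\nabla_r(f\circ\Phi_r-f).$$

Integrate against $s^{-n}\eta(r/s)$ and integrate by parts in $r$. The resulting identity extends to bounded $f$ by $L^1$ approximation, and it bounds the second term. $\square$

For $1<p\le P$, define

$$E(t)=\sum_{j\in\mathbb Z}c_j^{p-1}\int\mu\,(|w_t|-c_j)_+\,dx .$$

The function $\sum_jc_j^{p-1}(|w|-c_j)_+$ is continuous and positive for $w\ne0$. It is multiplied by $\gamma^p$ when $w$ is multiplied by $\gamma$. Hence $E(t)$ is comparable to $\|w_t\|_p^p$. It is continuous in $t$, and it is nonincreasing by the proof of Lemma B1. Write $\Delta(t,s)=E(t)-E(t+\overline\mu s)$.

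The next lemma follows each layer of $w$ at its own velocity, as in the kinetic formulation of conservation laws [20].

**Lemma B3.** *For $h=(w_t)_\pm^p$ and $0<s\le1$,*

$$D^1_s(h)\le C_0\beta\|h\|_1+C\,\Delta(t,s).$$

*Proof.* Since $G$ is odd, $-w$ solves the same equation, so it suffices to treat $w_+$. Let $m=\sum_jc_j^{p-1}m_{c_j}$. By (3),

$$m\big((t,t')\times\Omega\big)\le E(t)-E(t').$$

*Step 1: single layers.* Let $j\equiv i\not\equiv0\pmod N$. Put $l_j=(c_{j+1}-c_j)/2$ and $f_j=\min\big((w-c_j)_+/l_j,\,1\big)$. Subtracting (3) at the levels $c_j$ and $c_j+l_j$ gives

$$\mu\,\partial_tf_j+b_i\cdot\nabla f_j=\frac{m_{c_j+l_j}-m_{c_j}}{l_j}-\big(f_j-\mathbf 1_{w>c_j+l_j}\big)\nabla\cdot b_i\ \ge\ -\frac{m_{c_j}}{l_j}-C_0\mathbf 1_{c_j<w\le c_j+l_j}.$$

For $j\equiv0$, use instead $f_j=\min\big((w-c_j)_+/(2l_j),\,1\big)$. The flux vanishes on this tooth, so $\mu\,\partial_tf_j\le m_{c_{j+1}}/(2l_j)$.

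*Step 2: summation.* Define

$$\psi_i=\sum_{j\equiv i}(c_{j+N}^p-c_j^p)f_j.$$

If $j\equiv i$ and $c_j\le w\le c_{j+N}$, then both $\psi_i$ and $w^p$ lie in $[c_j^p,c_{j+N}^p]$. Thus every $\psi_i$ is within a factor $1+\beta$ of $w_+^p$. Since $c_{j+N}^p-c_j^p\le\beta c_j^p$, Step 1 gives

$$\mu\,\partial_t\psi_i+b_i\cdot\nabla\psi_i\ge-C_0\beta\psi_i-Cm\quad(i\ne0),\qquad\mu\,\partial_t\psi_0\le Cm.\tag{7}$$

*Step 3: integration along paths.* Fix $i\neq0$ and $0<r\le s$. Let $\Psi_r$ be the space-time flow of the smooth field $(\mu,b_i)$. For $X_1=(t',x)$ in the slab $Z=(t,t+\delta)\times\operatorname{int}\Omega$, put

$$X_2=\Psi_r(X_1)=(t'+\tau(x),\phi_r^i(x)),\qquad X_3=(t',\phi^i_r(x)).$$

Here $0<\tau\le\overline\mu s$. Set

$$R_1=\big(\psi_i(X_1)-e^{C_0\beta}\psi_i(X_2)\big)_+,\qquad R_2=\big(\psi_0(X_2)-\psi_0(X_3)\big)_+.$$

Test the first inequality in (7) against nonnegative functions transported by $\Psi$. This gives

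$$\int_ZR_1\le C\int_0^rm(\Psi_{r'}Z)\,dr'\le C\delta\;m\big((t,t+\delta+\overline\mu s)\times\Omega\big).$$

The last step holds because a given point lies in $\Psi_{r'}Z$ for a set of $r'$ of length at most $\delta/\underline\mu$. Integrating the second inequality in (7) in time gives the same bound for $\int_ZR_2$.

Comparing $w_+^p$, $\psi_i$ and $\psi_0$ at the three points, we obtain

$$w_+^p(X_1)\le(1+\beta)^4e^{C_0\beta}\,w_+^p(X_3)+C(R_1+R_2).$$

Subtract $w_+^p(X_3)$, integrate the positive part over $Z$, divide by $\delta$, and let $\delta\to0$. The result is

$$\|(h-h\circ\phi^i_r)_+\|_1\le C_0\beta\|h\|_1+C\Delta(t,s).$$

The field $-b_i$ also occurs in (5). The same estimate for that field, followed by a change of variables, bounds the negative part. $\square$

**(Theorem 4.)** *Proof.* Lemma B1 gives the preliminary assertions.

*(a)* By (F2), Lemma B2 and $B\succeq\omega I$, every bounded $h$ satisfies $\|h-\bar h\|_1\le C_0D^1_{s_0}(h)$. If $h\ge0$, and $h\le\nu$ on half of $\Omega$, then also $\|h\|_1\le2\|h-\bar h\|_1+\nu|\Omega|$. For small $\beta$, Lemma B3 therefore gives

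$$\|h\|_1\le C\Delta(t,s_0)+2\nu|\Omega|\qquad\text{for }h=(w_t)_\pm^p.$$

One of $(w_t)_\pm$ vanishes on half of $\Omega$, say $(w_t)_-$. Taking $\nu=0$ gives $\|(w_t)_-\|_p^p\le C\Delta(t,s_0)$.

For the other part, Markov's inequality allows $\nu=(2\|(w_t)_+\|_1/|\Omega|)^p$. Since $\int\mu w_t=0$, this is at most $C\|(w_t)_-\|_p^p$. Altogether,

$$E(t)\le C\,\big[E(t)-E(t+\overline\mu s_0)\big].$$

Thus $E$ decreases by a fixed factor on each interval of length $\overline\mu s_0$, which proves (a).

*(b)* Combine (a) for $p=2$ with $|v|\le C|w|$.

*(c)* Take $p=2$, and allow $C$ to depend on $\mu$ and $M$. Then $\|w_t\|_\infty\le C$. Let $\varepsilon=W_2(\rho_0,\mu)$. By (a) and (F1), it suffices to treat small $\varepsilon>0$.

Fix $t$ and $s\le s_0$, and put $\zeta=\mu^{-1}A_sw_t$. Then

$$\|w_t\|_2^2\le C_0\|w_t\|_2\,D^2_s(w_t)+\int\mu w_t\zeta .\tag{8}$$

Since $|u-u'|^2\le|u^2-u'^2|$ for $u,u'\ge0$, Lemma B3 gives

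$$D_s^2(w_t)^2\le C_0\beta\|w_t\|_2^2+C\Delta(t,s).$$

By Lemma B2, $\|\zeta\|_\infty\le C$ and $\|B\nabla\zeta\|_q\le C\|w_t\|_q/s$. Let $\chi_\delta=\min(1,\omega/\delta)$. The function $\chi_\delta\zeta$ has Lipschitz constant at most $C/(s\delta)$, and $|B\nabla\chi_\delta|\le C\mathbf 1_{\omega<\delta}$. Test (2) against $\chi_\delta\zeta$ and let $\delta\to0$. Because $|G\cdot\nabla\zeta|\le|w|\,|B\nabla\zeta|$, we get

$$\int\mu w_t\zeta\le\int\mu w_0\zeta+\frac Cs\|w_t\|_2\int_0^t\|w_{t'}\|_2\,dt'.$$

In the first term on the right, split $\zeta=\chi_\delta\zeta+(1-\chi_\delta)\zeta$. By (F1), that term is at most $C\varepsilon/(s\delta)+C\delta$. We choose $\delta=(\varepsilon/s)^{1/2}$.

Insert these bounds into (8), and absorb the term containing $\beta$. For the nonincreasing function $y=E^{1/2}$ and some $\vartheta\in(0,1)$, we obtain

$$y(t+\overline\mu s)\le\vartheta\,y(t)+\frac Cs\int_0^ty+C(\varepsilon/s)^{1/4}.$$

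For $\Lambda\ge2$, let $t_j=\Lambda^j\varepsilon^{1/2}$, $y_j=y(t_j)$ and $Y_j=t_j^{-1}\int_0^{t_j}y$. As long as $t_{j+1}\le\overline\mu s_0$,

$$y_{j+1}\le\vartheta y_j+\frac C\Lambda Y_j+C\varepsilon^{1/8},\qquad Y_{j+1}\le y_j+\frac1\Lambda Y_j .$$

Fix $\Lambda$ large. Then $Z_j=y_j+\frac{1-\vartheta}2Y_j$ satisfies $Z_0\le C$ and

$$Z_{j+1}\le\tfrac{1+\vartheta}2Z_j+C\varepsilon^{1/8}.$$

Let $J$ be the last index with $t_J\le\varepsilon^{1/4}$. It is comparable to $\log(1/\varepsilon)$, so $y_J\le C\varepsilon^\theta$ for some $\theta\in(0,1/8]$.

For $t\ge t_J$, the claim now follows from (a) and (F1). For $t\le t_J$, it follows from (F1) and $\|\mu w_t\|_{-1}\le\|\mu w_0\|_{-1}+Ct\le C\varepsilon^{1/4}$. $\square$

### C. Analysis of the Overshoot

Write $\langle U\rangle$ for the mean of a periodic function. Fix an interior point $x_0$, and let $H(p)$ be the first component of $G(x_0,p)$. Only small $p$ will matter, so we may assume that $G(x_0,\cdot)$ is globally Lipschitz, with constant $L$.

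**Lemma C1.** *Under bounded overshoot, there are $a',C>0$ such that every periodic $U$ with $\langle U\rangle=0$ and $|U'|\le a'$ satisfies*

$$|\langle S_tU\rangle|\le C\langle U^2\rangle^{1/2}\qquad\text{for all }t\ge0.\tag{9}$$

*Proof.* By Lemma A1, we may shrink $a$ so that the solutions in Definition 3 satisfy $|w|\le1/2$ up to time $t_0$. Then (F1) gives $\|\mu w_t\|_{-1}\le C\|\mu w_0\|_{-1}$ for $t\le t_0$.

Let $a'=a/2$ and $\mu_0=\mu(x_0)$. For $V\in C_c^\infty(\mathbb R^n)$ with $|\partial_1V|\le a'$, define initial data by

$$\mu w_0^\varepsilon(x)=\mu_0\,(\partial_1V)\big((x-x_0)/\varepsilon\big).$$

They are admissible for small $\varepsilon$, and $\|\mu w^\varepsilon_0\|_{-1}\le\mu_0\varepsilon^{1+n/2}\|V\|_2$.

The rescaled solutions $w^\varepsilon(\varepsilon\mu_0t,\,x_0+\varepsilon y)$ satisfy the entropy inequalities for the flux $G(x_0,\cdot)$, with errors as in (F3) that are locally $O(\varepsilon)$. They therefore converge to the entropy solution $z$ with initial value $\partial_1V$. Testing against $f((x-x_0)/\varepsilon)$ gives

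$$\Big|\int fz_t\Big|\le C\|\nabla f\|_2\|V\|_2\qquad\text{for all }f\in C_c^\infty(\mathbb R^n),\ t\ge0.\tag{10}$$

Translate $U$ so that $U(0)=0$, and let $R$ be a large multiple of its period. By mollification and $L^1$ contraction, (10) also holds for $V=U(y_1)\mathbf 1_{[0,R]^n}$. Choose $f$ with $f=y_1$ on $[-R,2R]^n$ and $\|\nabla f\|_2\le CR^{n/2}$.

Up to time $t$, and outside a layer of width $O(t)$ around the boundary of the cube, $z$ equals the planar periodic solution inside the cube and zero outside it. Hence

$$\int fz_t=\int y_1z_0+\int_0^t\!\!\int H(z)=-R^n\langle S_tU\rangle+O(R^{n-1}).$$

Since $\|V\|_2=R^{n/2}\langle U^2\rangle^{1/2}$, letting $R\to\infty$ in (10) proves (9). $\square$

We measure the nonlinearity of $H$ at scale $\sigma$ by

$$\kappa(\sigma)=\max_{0<p,q\le\sigma}\left|\frac{qH(p)+pH(-q)}{p+q}\right| .$$

This is unchanged when a linear function is subtracted from $H$. Subtract the one that makes $H(\sigma)=0$. Taking $p=\sigma$ then gives $|H(-q)|\le2\kappa(\sigma)$, and taking $q=\sigma$ gives $|H(p)|\le4\kappa(\sigma)$. Thus, for the original $H$,

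$$|H(p)-pH(\sigma)/\sigma|\le4\kappa(\sigma)\qquad\text{for }|p|\le\sigma.\tag{11}$$

**Lemma C2.** *Suppose that $\kappa$ is everywhere positive and that $\kappa(2\sigma)\le K\kappa(\sigma)$. Then there is a periodic $U$, whose period is a power of two, with*

$$\langle U\rangle=0,\qquad|U|\le2,\qquad|U'|\le2\sigma,\qquad|U^\infty|\ge\alpha:=2^{-10}K^{-2}.$$

*Proof.* Subtracting a linear function from $H$ only translates solutions. By (11), we may therefore assume $|H|\le M:=4K\kappa(\sigma)$ on $[-2\sigma,2\sigma]$. Using the symmetry that replaces $u$ by $-u$ and $H(p)$ by $-H(-p)$, we may also assume that

$$qH(p)+pH(-q)=(p+q)\kappa(\sigma)$$

for some $p,q\in(0,\sigma]$.

Put $\ell=1/\sigma$ and $\delta=1/(16K)$. On $I=[-\delta\ell,(1+\delta)\ell]$, define a tent with steep edges,

$$T(x)=\min\{2\sigma x,\ px,\ q(\ell-x),\ 2\sigma(\ell-x)\},$$

and extend it periodically. Its oscillation is at most $1$.

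The affine solutions $px-tH(p)$ and $q(\ell-x)-tH(-q)$ start above $T$ on $I$, with a gap of at least $\delta$ at both endpoints. They and $S_tT$ change at rate at most $M$. By comparison, both remain above $S_tT$ on $I$ until time $t_*=\delta/(2M)$.

Use these two bounds on the corresponding faces of the tent over $[0,\ell]$, and use $S_{t_*}T\le T+Mt_*$ elsewhere. This gives

$$\int_I(S_{t_*}T-T)\le-t_*\ell\kappa(\sigma)+2\delta\ell Mt_*=-\tfrac12t_*\ell\kappa(\sigma).$$

Since $|I|\le2\ell$, the means of $T$ and $S_{t_*}T$ differ by at least $t_*\kappa(\sigma)/4=2\alpha$.

These two functions have the same limit in (F5). For one of them, the limit therefore differs from the mean by at least $\alpha$. Subtract its mean. Finally, apply the symmetry $U\mapsto rU(\cdot/r)$ with $r\in[1,2]$ chosen to make the period a power of two. $\square$

**(Theorem 5.)** *Proof.* The same argument applies to each component of $G$, so it suffices to treat $H$. If $\kappa(\sigma)=0$ for some $\sigma$, then $H$ is linear near zero by (11). Assume from now on that $\kappa>0$.

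Suppose first that $\kappa(2\sigma)/\kappa(\sigma)\to\infty$ as $\sigma\to0$. Then $\kappa(\sigma)=O(\sigma^m)$ for every $m$. By (11), the slopes $H(\sigma)/\sigma$ and $H(2\sigma)/(2\sigma)$ differ by at most $4\kappa(2\sigma)/\sigma$. Along dyadic $\sigma$, these slopes therefore converge faster than any power of $\sigma$, and (11) gives the conclusion.

Otherwise, Lemma C2 applies with one fixed $K$ at arbitrarily small $\sigma$. We show that this contradicts (9). Passing to a subsequence, we may assume that the limits $U^\infty$ all have the same sign.

Fix $m$, and choose such patterns $U_1,\dots,U_m$ successively, with total Lipschitz constant at most $a'$. Having chosen $U_j$, of period $\ell_j$, choose $t_j$ so that

$$\|S_{t_j}U_j-U_j^\infty\|_\infty\le\alpha/4.$$

Then take all later patterns so flat that $V_j=\sum_{i>j}U_i$ satisfies

$$Lt_j\|V_j'\|_\infty\le\alpha/4,\qquad\ell_j\|V_j'\|_\infty\le1 .$$

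The sum $U=\sum_jU_j$ is periodic with zero mean. Each $U_j$ has zero mean, and $V_j$ varies by at most $1$ over a period of $U_j$. Hence $|\langle U_jV_j\rangle|\le2$, and

$$\langle U^2\rangle=\sum_j\big(\langle U_j^2\rangle+2\langle U_jV_j\rangle\big)\le8m .$$

The functions $S_tU_j+V_j\pm Lt\|V_j'\|_\infty$ are a supersolution and a subsolution. This is immediate when $V_j$ is $C^1$, and follows in general by mollification. Consequently,

$$\|S_{t_j}(U_j+V_j)-U_j^\infty-V_j\|_\infty\le\alpha/2 .$$

Apply this for $j=1,\dots,m$, using (F4). At time $t=\sum_jt_j$, the function $S_tU$ is within $m\alpha/2$ of $\sum_jU_j^\infty$. Thus $|\langle S_tU\rangle|\ge m\alpha/2$.

Now (9) gives $m\alpha/2\le C\sqrt{8m}$, which is false for large $m$. $\square$

### D. Analysis of Linearized Dynamics

**(Proposition 6.)** *Proof.* By regularity, the fields $G(\cdot,w)/w$ are uniformly Lipschitz for small $w\ne0$. They therefore converge uniformly on $\Omega$ to a Lipschitz field $b$ tangent to $\partial\Omega$. The flow $\phi_t$ of $b/\mu$ consists of bi-Lipschitz homeomorphisms of $\Omega$.

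Fix $t$, a smooth $f$, and a smooth $e$ with zero integral. Start from $w_0=\delta e/\mu$. By Lemma A1, $w=O(\delta)$ uniformly up to time $t$. The Lipschitz function $\zeta(s,x)=f(\phi_{t-s}(x))$ solves $\mu\partial_s\zeta+b\cdot\nabla\zeta=0$. Testing (2) against it gives

$$\int f\mu w_t-\delta\int(f\circ\phi_t)\,e=\int_0^t\!\!\int\nabla\zeta\cdot\big(G(x,w)-bw\big)=o(\delta).\tag{12}$$

Suppose that $\mu$ is ULES in $L^p$. Divide (12) by $\delta$, let $\delta\to0$, and take the supremum over $|f|\le1$. Since $\phi_t$ is a homeomorphism, this gives $\|e\|_1\le C\exp(-\lambda t)\|e\|_p$. That is false for $e\ne0$ and large $t$.

Suppose instead that $\mu$ is ULES in $W_2$. For fixed $t$ and small $\delta$ we have $\rho_t\le2\overline\mu$, so the constants in (F1) do not depend on $t$. For one large $t$, (12) then gives

$$\Big|\int(f\circ\phi_t)\,e\Big|\le\tfrac12\|\nabla f\|_2\|e\|_{-1}.$$

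By duality, $\|\nabla(f\circ\phi_t)\|_2\le\frac12\|\nabla f\|_2$.

Apply this to $\nu^{-1}g(y)\cos(\nu\xi\cdot y)$ and $\nu^{-1}g(y)\sin(\nu\xi\cdot y)$, where $g$ is smooth and $|\xi|=1$. Add the squares and let $\nu\to\infty$. With $J=|\det D\phi_t|$, we obtain

$$\int g(\phi_t)^2\,|D\phi_t^T\xi|^2\le\frac14\int g^2=\frac14\int g(\phi_t)^2J .$$

Since $g$ and $\xi$ are arbitrary, almost everywhere

$$0<J^{2/n}\le\|D\phi_t\|^2\le J/4 .$$

For $n=2$ this is impossible. For $n=1$ it gives $J\le1/4$, and for $n\ge3$ it gives $J\ge4$. Both contradict $\int_\Omega J=|\Omega|$. $\square$

## References

[1] M. Emerick, S. P. Chhatoi, and B. Bamieh, "On distributed control of continuum swarms: Local controllers as differential operators," arXiv:2604.25187, 2026.

[2] U. Eren and B. Açıkmeşe, "Velocity field generation for density control of swarms using heat equation and smoothing kernels," *IFAC-PapersOnLine*, vol. 50, 2017.

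[3] S. N. Kružkov, "First order quasilinear equations in several independent variables," *Math. USSR-Sb.*, vol. 10, 1970.

[4] P. D. Lax, "Hyperbolic systems of conservation laws II," *Comm. Pure Appl. Math.*, vol. 10, 1957.

[5] G.-Q. Chen and H. Frid, "Decay of entropy solutions of nonlinear conservation laws," *Arch. Ration. Mech. Anal.*, vol. 146, 1999.

[6] C. M. Dafermos, "Long time behavior of periodic solutions to scalar conservation laws in several space dimensions," *SIAM J. Math. Anal.*, vol. 45, 2013.

[7] E. Yu. Panov, "On a condition of strong precompactness and the decay of periodic entropy solutions to scalar conservation laws," *Netw. Heterog. Media*, vol. 11, 2016.

[8] A. Debussche and J. Vovelle, "Long-time behavior in scalar conservation laws," *Differential Integral Equations*, vol. 22, 2009.

[9] H. Nessyahu and E. Tadmor, "The convergence rate of approximate solutions for nonlinear scalar conservation laws," *SIAM J. Numer. Anal.*, vol. 29, 1992.

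[10] F. Bolley, Y. Brenier, and G. Loeper, "Contractive metrics for scalar conservation laws," *J. Hyperbolic Differ. Equ.*, vol. 2, 2005.

[11] F. Bolley and J. A. Carrillo, "Nonlinear diffusion: Geodesic convexity is equivalent to Wasserstein contraction," *Comm. Partial Differential Equations*, vol. 39, 2014.

[12] R. Peyre, "Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance," *ESAIM Control Optim. Calc. Var.*, vol. 24, 2018.

[13] F. Santambrogio, *Optimal Transport for Applied Mathematicians*. Birkhäuser, 2015, Sec. 5.5.

[14] H. P. Boas and E. J. Straube, "Integral inequalities of Hardy and Poincaré type," *Proc. Amer. Math. Soc.*, vol. 103, 1988.

[15] F. Bouchut and B. Perthame, "Kružkov's estimates for scalar conservation laws revisited," *Trans. Amer. Math. Soc.*, vol. 350, 1998.

[16] M. G. Crandall and P.-L. Lions, "Viscosity solutions of Hamilton–Jacobi equations," *Trans. Amer. Math. Soc.*, vol. 277, 1983.

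[17] K. H. Karlsen and N. H. Risebro, "A note on front tracking and the equivalence between viscosity solutions of Hamilton–Jacobi equations and entropy solutions of scalar conservation laws," *Nonlinear Anal.*, vol. 50, 2002.

[18] K. H. Karlsen and N. H. Risebro, "On the uniqueness and stability of entropy solutions of nonlinear degenerate parabolic equations with rough coefficients," *Discrete Contin. Dyn. Syst.*, vol. 9, 2003.

[19] L. Hörmander, "Hypoelliptic second order differential equations," *Acta Math.*, vol. 119, 1967.

[20] P.-L. Lions, B. Perthame, and E. Tadmor, "A kinetic formulation of multidimensional scalar conservation laws and related equations," *J. Amer. Math. Soc.*, vol. 7, 1994.
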